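\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\why}[2]{\overset{(#1)}{#2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{Reusing Quantum Data: \\ Only Adaptivity Is Costly}
\author{Claude}
\date{Autonomous unpublished manuscript}

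\begin{document}
\maketitle

\begin{abstract}
A classical sample can answer exponentially many queries, as long as the queries do not depend too much on earlier responses. Quantum data appears to face a second obstacle: every response comes from a measurement, and measurement damages the data. When queries arrive one at a time, the best known dimension-free bound for estimating $k$ expectation values to error $\epsilon$ is $O(\sqrt{k}/\epsilon^{2})$ copies, even if the analyst ignores the responses.

We prove that this second obstacle costs only a polylogarithmic factor. Against an analyst who ignores the responses, $O(\log^{8}k/\epsilon^{2})$ copies suffice in every dimension, although each query must be answered before the next is revealed. An analyst who uses $b$ bits of feedback multiplies this cost by $O(1+b)$, and the guarantees scale with the variance of the queries rather than their range. The proof is Bayesian. We show that when one damaged block of copies predicts a query worse than another, the other block's one-bit response repairs a definite amount of the damage.
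\end{abstract}

\section{Introduction}

The theory of adaptive data analysis~\citep{DFHPRR15a} asks what it costs to use the same data many times. For classical data the worst case is now understood: $k$ adaptively chosen linear queries can be answered to error $\epsilon$ from $\widetilde{O}(\sqrt{k}/\epsilon+1/\epsilon^{2})$ samples~\citep{GLLMWYZ26}, and this is nearly optimal~\citep{HU14,SU15}. The origin of the $\sqrt{k}$ is understood as well. \citet{SL23} express the overfitting of a query as its covariance with the information that past responses revealed about the sample, and they point to analysts who use only part of that information as a route to better guarantees. Indeed, an analyst who uses $b$ bits of feedback can be served with $O((b+\log k)/\epsilon^{2})$ samples~\citep{DFHPRR15b,RZ16}. Reuse in itself is nearly free, and what one pays for is feedback.

Does this principle hold for quantum data? Here the dataset consists of $n$ copies of an unknown state, and a query is an observable whose mean we wish to estimate. This problem, \emph{shadow tomography}~\citep{Aaronson18}, contains the classical one as its diagonal case. There is a natural reason to expect the principle to fail. A response has to be measured, and the measurement disturbs the copies whether or not anybody reads the result. If the whole list of queries is known in advance, one can plan a single joint measurement, and recent work does so with polylogarithmically many copies in any dimension~\citep{JHL26,GPSTW26}. A mechanism that receives its queries one at a time must damage the data without knowing what will be asked next. To our knowledge, its best dimension-free guarantee is $O(\sqrt{k}/\epsilon^{2})$~\citep{COPW26}, even when there is no feedback at all.

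We show that the principle does hold, up to a polylogarithmic factor.

\begin{theorem}[Main results, informal]
There is a mechanism that receives $k$ queries one at a time about an unknown state of any finite dimension, and with probability $0.99$ answers all of them to within $\epsilon$, using
\begin{itemize}
\item $O(\log^{8}k/\epsilon^{2})$ copies, if the queries have norm at most $1$ and do not depend on the responses (Theorem~\ref{thm:oblivious}), or
\item $O\big((1+b)\big(\frac{\sigma^{2}}{\epsilon^{2}}\log^{8}k+\log^{8}\frac{kR}{\sigma}\big)\big)$ copies, if the queries have variance at most $\sigma^{2}$ and means in $[-R,R]$, and the analyst uses $b$ bits of feedback (Theorem~\ref{thm:adaptive}).
\end{itemize}
\end{theorem}

The first bound improves the dependence on $k$ exponentially. It is optimal up to the power of the logarithm, since $\Omega(\log k/\epsilon^{2})$ samples are needed classically. It also shows that the $\sqrt{k}$ barrier for fully adaptive quantum data analysis cannot be explained by disturbance alone.

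The difficulty lies in borderline queries. Testing whether a mean exceeds a threshold barely disturbs the copies when the mean is far from the threshold, because the outcome is nearly certain. Near the threshold either response is acceptable, but the outcome is random and the disturbance accumulates. Earlier online mechanisms keep this disturbance small or discard the damaged copies. Ours lets the damage happen and learns to decode the damaged copies.

By the minimax theorem we may assume a known prior over the state and the entire query sequence. We split the copies into blocks, and for each block we track its \emph{information deficit} (Definition~\ref{def:deficit}): how much less it reveals about the hidden instance than a fresh block would, given the same classical context. Extracting one bit from a block raises its deficit by at most two bits. Adding context that does not depend on the block's own outcomes never raises it.

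The key step is an imitation lemma (Lemma~\ref{lem:imitation}). If a block predicts the current query worse than another block does, then learning the other block's one-bit response lowers its deficit. This holds even if that response is itself unreliable. We therefore order the blocks, answer each query from the first block that is still good enough, and pass the response to all the blocks before it. Deficits cannot become negative, so the use of the blocks decays geometrically along the order, and polylogarithmically many blocks last for all $k$ rounds.

\paragraph{Related work}
The classical worst-case analysis through differential privacy is due to \citet{DFHPRR15a} and \citet{BNSSSU21}. Restricted analysts were studied through description length~\citep{DFHPRR15b}, mutual information~\citep{RZ16} and forgetful dynamics~\citep{ZH19}. Our starting point is the approach of \citet{JLNRSS20} and \citet{SL23}, who reason about the posterior induced by the interaction. The latter also obtain variance-dependent guarantees from a $\chi^{2}$-type quantity. Our reduction to variance-dependent bounds uses means of small groups, as in \citet{FS17}. The distinction between offline, online and adaptive queries was studied for private query release by \citet{BSU17}.

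In the quantum literature, ``online'' usually includes full adaptivity. In that model, after \citet{AR19} and \citet{BO24}, \citet{COPW26} obtained $O(\min\{\sqrt{k}/\epsilon^{2},\ \log k\sqrt{\log d}/\epsilon^{3}\})$ copies in dimension $d$. For a list known in advance, \citet{JHL26} gave the first dimension-free polylogarithmic bound, and \citet{GPSTW26} obtained $O(\log^{2}k/\epsilon^{2})$. We share with the latter the outer strategy of fixing a prior, boosting a weak guarantee and applying minimax. Their measurement depends on the full list. In our setting the queries can be correlated with the state under the prior, so the right measurement changes with every query.

Several ingredients come from earlier work. The measurement in Definition~\ref{def:posterior} is the variant of the pretty good measurement introduced by \citet{BT23}, and the associated quadratic form is the Kubo--Mori metric~\citep{Petz96}. We compare this form with mutual information using the integral formula of \citet{Frenkel23}, following the treatment of $f$-divergences by \citet{HT24}. The idea that a small loss of information permits recovery is central to \citet{FR15}. Finally, \citet{GLLMWYZ26} use a hierarchy of classical sample blocks in which corrections become geometrically rarer. Their blocks learn sample weights, whereas ours learn how to decode a disturbed state.

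\section{Preliminaries}

\subsection{Setting}
The data source is a density matrix $\rho$ on $\mathbb{C}^{d}$. A \emph{query} is a Hermitian matrix $A$, with \emph{mean} $A(\rho)\coloneqq\tr(\rho A)$ and \emph{variance} $\tr(\rho A^{2})-A(\rho)^{2}$. Diagonal states and queries are classical distributions and linear queries.

A \emph{mechanism} starts with $\rho^{\otimes n}$. In round $t\in[k]$ it receives the matrix $A_{t}$, applies an arbitrary quantum operation to what it holds, and outputs a classical response $r_{t}$. Only then does it receive $A_{t+1}$. It knows $d$, $k$ and the accuracy parameters, and we place no limit on its running time. An \emph{analyst} is a classical procedure that may know $\rho$, and chooses $A_{t}$ from its coins and $r_{1},\ldots,r_{t-1}$.

\subsection{Notation}
Entropies are in nats, $h$ is the binary entropy function, $D$ is relative entropy and $I$ is quantum mutual information. We use the chain rule and data processing freely~\citep{LR73}. For a Hermitian matrix $x$, the trace of its positive part is
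\[
\tr(x)_{+}=\max_{0\preceq M\preceq\Id}\tr(Mx).
\]
For matrices, $\norm{\cdot}$ is the operator norm. For real random variables, $\ip{V}{W}\coloneqq\E[VW]$ and $\norm{V}_{2}^{2}\coloneqq\ip{V}{V}$.

\subsection{Definitions}

\begin{definition}[Accuracy]
A mechanism is \emph{$(\epsilon,\delta)$-accurate} for a state $\rho$ and an analyst if $\Pr[\max_{t}|r_{t}-A_{t}(\rho)|>\epsilon]\le\delta$.
\end{definition}

\begin{definition}[Feedback]
An analyst \emph{uses $b$ bits of feedback} if, for every fixing of its coins, at most $2^{b}$ different query sequences arise as the responses vary. It is \emph{oblivious} if $b=0$. The mechanism is not told which sequences can arise.
\end{definition}

\begin{definition}[Random state]
A \emph{random state} $S$ is a random variable on a finite probability space whose values are density matrices. For a real random variable $V$ on the same space we write $S[V]\coloneqq\E[VS]$, and $\bar{S}\coloneqq S[1]$. For any random variable $Z$ on that space, $I(Z;S)$ is the mutual information of the state $\E[\proj{Z}\otimes S]$. Applying a channel $\cN$ to each value of $S$ gives the random state $\cN S$.
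\end{definition}

\section{Analyzing measurement-driven damage}\label{sec:damage}

In this section we relate two effects of damage: the loss of information and the loss of predictive power. Missing proofs appear in Appendix~\ref{apd:damage}. We begin with a quantum analogue of the posterior mean.

\begin{definition}[Posterior operator]\label{def:posterior}
Given a random state $S$, let
\[
\cD(x)\coloneqq\int_{0}^{\infty}(\bar{S}+u\Id)^{-1}x\,(\bar{S}+u\Id)^{-1}\,du
\]
for Hermitian $x$ supported on the support of $\bar{S}$. This is the derivative of the matrix logarithm at $\bar{S}$. For a real random variable $W$ define
\[
H_{S}(W)\coloneqq\cD(S[W]),\qquad K_{S}W\coloneqq\tr\big(S\,H_{S}(W)\big),\qquad \err_{S}(W)\coloneqq\ip{W}{W-K_{S}W}.
\]
\end{definition}

Here $H_{S}(W)$ is a fixed matrix, $K_{S}W$ is a random variable, and $K_{S}$ is a linear operator on random variables. When $S$ is diagonal it describes a classical observation. In that case $H_{S}(W)$ lists the posterior means of $W$, and $\err_{S}(W)$ is the least mean squared error. The following properties carry over to the general case.

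\begin{lemma}[Properties of the posterior operator]\label{lem:props}
For every random state $S$ and real random variable $W$:
\begin{enumerate}
\item $K_{S}$ is self-adjoint, $0\preceq K_{S}\preceq\Id$ and $K_{S}1=1$. Hence $\E[K_{S}W]=\E W$ and $\norm{W-K_{S}W}_{2}^{2}\le\err_{S}(W)$.
\item If $0\le W\le1$, then $0\preceq H_{S}(W)\preceq\Id$. If $S$ is block diagonal with respect to a classical register, then so is $H_{S}(W)$.
\item $K_{\cN S}\preceq K_{S}$ for every channel $\cN$.
\item $\err_{S}(W)\le\E(\widehat{W}-W)^{2}$ for every estimate $\widehat{W}$ obtained by a measurement of $S$ with finitely many outcomes.
\end{enumerate}
\end{lemma}

The next lemma is a form of Pinsker's inequality. It compares the two \emph{losses} caused by a channel, which does not follow from comparing the two quantities themselves.

\begin{lemma}[Information loss bounds prediction loss]\label{lem:pinsker}
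For every random state $S$, channel $\cN$ and random variable $Y\in\{0,1\}$,
\[
\err_{\cN S}(Y)-\err_{S}(Y)\le\tfrac{1}{2}\big(I(Y;S)-I(Y;\cN S)\big).
\]
\end{lemma}

We will want to predict a target $W$, but will only observe a bit $Y$ whose conditional mean $F$ is close to $W$. A channel that preserves the information about $Y$ then also preserves most of our ability to predict $W$.

\begin{lemma}[Imitation]\label{lem:imitation}
Let $S$ be a random state, $\cN$ a channel, $Y\in\{0,1\}$ a random variable, and $F$ a real random variable with $S[F]=S[Y]$. For every real random variable $W$,
\[
\sqrt{\err_{\cN S}(W)-\err_{S}(W)}\le\norm{W-F}_{2}+\sqrt{\tfrac{1}{2}\big(I(Y;S)-I(Y;\cN S)\big)}.
\]
\end{lemma}

\begin{proof}
Let $\nu(V)^{2}\coloneqq\ip{V}{(K_{S}-K_{\cN S})V}=\err_{\cN S}(V)-\err_{S}(V)$. By Lemma~\ref{lem:props}, $\nu$ is a seminorm and $\nu(V)\le\norm{V}_{2}$. Since $\ip{V}{K_{S}V}=\tr(S[V]\,\cD(S[V]))$ and $(\cN S)[V]=\cN(S[V])$, the value $\nu(V)$ depends on $V$ only through $S[V]$. Therefore
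\[
\nu(W)\le\nu(W-F)+\nu(F)\le\norm{W-F}_{2}+\nu(Y),
\]
and Lemma~\ref{lem:pinsker} bounds the last term.
\end{proof}

It matters that the coefficient of $\norm{W-F}_{2}$ is exactly $1$. We will apply the lemma along a chain of about $\log k$ levels, where any larger constant would compound to a power of $k$.

\section{Information deficit}\label{sec:deficit}

To use the imitation lemma over many rounds, we need a quantity that pays for its information term. Missing proofs from this section appear in Appendix~\ref{apd:deficit}.

\begin{definition}[Information deficit]\label{def:deficit}
Let $\omega$ be a random variable that determines a state $\tau_{\omega}$. Let $C$ be another random variable, the \emph{context}, that determines a channel $\cN_{C}$. The \emph{fresh} and \emph{used} random states are
\[
S^{\circ}\coloneqq\proj{C}\otimes\tau_{\omega},\qquad S\coloneqq\proj{C}\otimes\cN_{C}(\tau_{\omega}),
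\]
and the \emph{information deficit} is $\Phi\coloneqq I(\omega;S^{\circ})-I(\omega;S)$.
\end{definition}

A single channel, controlled by the context register, maps $S^{\circ}$ to $S$. Thus $\Phi\ge0$. Each of its two terms may be enormous, but their difference changes in a way that does not depend on the dimension.

\begin{lemma}[Deficit composition]\label{lem:composition}
In the setting of Definition~\ref{def:deficit}:
\begin{enumerate}
\item For any random variable $Z$, replacing the context $C$ by $(C,Z)$ while keeping the channels $\cN_{C}$ lowers $\Phi$ by exactly $I(Z;S^{\circ})-I(Z;S)\ge0$.
\item Let $0\preceq H_{C}\preceq\Id$ be determined by $C$, and let $p\coloneqq\E\tr(H_{C}\,\cN_{C}(\tau_{\omega}))$. Following $\cN_{C}$ by the channel with Kraus operators $\sqrt{H_{C}}$ and $\sqrt{\Id-H_{C}}$ raises $\Phi$ by at most $2h(p)$.
\end{enumerate}
\end{lemma}

We use these rules to detect a stream of possibly rare events. In the next section, the event in round $t$ will be that a tentative response is wrong. From now on,
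\[
L\coloneqq\lceil\log_{2}k\rceil+2,\qquad a\coloneqq\frac{1}{64L},\qquad m\coloneqq\frac{2L}{a^{2}}=2^{13}L^{3}.
\]

\begin{theorem}[Online detection]\label{thm:detection}
Let $4^{-L}\le q\le1$. Let $\omega$ have a known, finitely supported distribution, and let it determine a state $\tau_{\omega}$, hints $X_{1},\ldots,X_{k}$ and targets $W_{1},\ldots,W_{k}\in[0,1]$. Suppose that for every $t$:
\begin{enumerate}
\item $\Pr[W_{t}>0]\le q$, and
\item some measurement of one copy of $\tau_{\omega}$, chosen from $X_{t}$ and having finitely many outcomes, estimates $W_{t}$ with mean squared error at most $aq/2$.
\end{enumerate}
Then there is a procedure that holds $Lm$ copies of $\tau_{\omega}$ and outputs a bit $Y_{t}$ after seeing only $X_{1},\ldots,X_{t}$, such that for every $t$,
\[
\Pr[Y_{t}=0,\,W_{t}=1]+\Pr[Y_{t}=1,\,W_{t}=0]\le\frac{q}{4}.
\]
\end{theorem}

The procedure is as follows. Call each copy of $\tau_{\omega}$ a \emph{block}. Number the blocks $1,\ldots,Lm$, and group them in order into \emph{levels} $1,\ldots,L$ of $m$ blocks each. In round $t$ a single block $j(t)$ is measured, and $Y_{t}$ is the outcome. The context of block $i$ in round $t$ consists of the hints so far and the past outcomes of \emph{higher} blocks:
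\[
C_{i,t}\coloneqq\big(X_{1},\ldots,X_{t},\ (Y_{t'}:t'<t,\ j(t')>i)\big).
\]
Every measurement of a block will be determined by its context. Let $\cN_{C_{i,t}}$ be the composition of the measurements made on block $i$ before round $t$, with their outcomes discarded. Definition~\ref{def:deficit} gives random states $S^{\circ}_{i,t}$ and $S_{i,t}$. Round $t$ has two steps.
\begin{enumerate}
\item Let $e_{i,t}\coloneqq\err_{S_{i,t}}(W_{t})$. A block $i$ in level $\ell$ is \emph{fit} if $e_{i,t}\le(L-\ell+1)aq$. Let $j(t)$ be the lowest fit block.
\item With $j=j(t)$, write $H_{S_{j,t}}(W_{t})=\sum_{c}\proj{c}\otimes H_{c}$. For the actual context $c=C_{j,t}$, measure block $j$ with Kraus operators $\sqrt{H_{c}}$ (outcome $Y_{t}=1$) and $\sqrt{\Id-H_{c}}$ (outcome $Y_{t}=0$).
\end{enumerate}

The numbers $e_{i,t}$ are averages over $\omega$ and all earlier outcomes. So the schedule $j(1),\ldots,j(k)$ is deterministic, and can be computed round by round from the distribution of $\omega$. In particular, the outcomes of a block never affect what is done to that block or to a higher one.

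\begin{proof}[Proof outline for Theorem~\ref{thm:detection}]
The outcome $Y_{t}$ equals $1$ with probability at most $q$, so the deficit of the measured block rises by $O(Lq)$. Every block in a lower level is unfit, so its error exceeds that of the measured block by at least $aq$. By the imitation lemma, adding $Y_{t}$ to its context lowers its deficit by $\Omega(a^{2}q)$. The choice of $m$ now ensures that each level is used at least as often as all higher levels together. Hence the top level is never used, and a fit block always exists. The outcome of a fit block has the required accuracy.
\end{proof}

\section{Generalization guarantees for quantum data}\label{sec:guarantees}

We now remove the prior and derive the main results. Full proofs appear in Appendix~\ref{apd:guarantees}. All implicit constants are absolute, and $0<\delta\le1/2$.

We first decide signs. Repeated use of Theorem~\ref{thm:detection} reduces the probability of a wrong sign by a factor of four each time, at the price of a slightly wider tolerance. The minimax theorem then gives a single mechanism for all instances.

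\begin{theorem}[Deciding signs]\label{thm:signs}
For every $d$, $k$ and $\delta$, there is a mechanism that uses $O(\log^{8}(2k)\log(1/\delta))$ copies and responds with signs, with the following guarantee. For every state $\rho$ and every fixed sequence of queries with $\norm{A_{t}}\le1$, with probability at least $1-\delta$, the response is the sign of $A_{t}(\rho)$ in every round in which $|A_{t}(\rho)|\ge3/4$.
\end{theorem}

There is no restriction on how many of the queries are borderline. Applying this theorem to groups of copies gives estimates. For $0<\epsilon\le\sigma\le R$, call a query \emph{admissible} for $\rho$ if its mean lies in $[-R,R]$ and its variance is at most $\sigma^{2}$. Its norm may be arbitrary. Let
\[
N(k)\coloneqq\frac{\sigma^{2}}{\epsilon^{2}}\log^{8}(2k)+\log^{8}\frac{2kR}{\sigma}.
\]
Queries of norm at most $1$ are admissible with $\sigma=R=1$, and then $N(k)=O(\log^{8}(2k)/\epsilon^{2})$.

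\begin{theorem}[Oblivious analysts]\label{thm:oblivious}
For every $d,k,\epsilon,\sigma,R$ and $\delta$, there is a mechanism that uses $O(N(k)\log(1/\delta))$ copies and is $(\epsilon,\delta)$-accurate for every state and every oblivious analyst that issues $k$ admissible queries.
\end{theorem}

This supplies the step that was missing from the classical arguments for restricted analysts, and those arguments now apply to quantum data.

\begin{theorem}[Adaptive analysts]\label{thm:adaptive}
For every $d,k,\epsilon,\sigma,R,\delta$ and $b\ge0$, and for each of the following classes of analysts with admissible queries, there is a mechanism that is $(\epsilon,\delta)$-accurate over $k$ rounds for every state and every analyst in the class.
\begin{enumerate}
\item Analysts that use $b$ bits of feedback, with $O(N(k)(b+\log(1/\delta)))$ copies.
\item Analysts with finitely many possible queries whose interaction with the mechanism satisfies $\sum_{t}I(A_{t};r_{<t}\mid A_{<t})\le b$, with $O(N(k)(b+1)/\delta)$ copies.
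\item Analysts that in each round first present a menu of at most $2^{b}$ admissible queries, chosen independently of the responses, and then select from it in an arbitrary adaptive way, with $O(N(2^{b}k)\log(1/\delta))$ copies.
\end{enumerate}
\end{theorem}

The third class covers a forgetful analyst who retains only $b$ bits about the responses at any time, provided that it states each query as a function of those bits. Such an analyst may use $bk$ bits of feedback in total, yet the cost is polynomial in $b+\log k$.

\section{Discussion}

For quantum data, answering $k$ queries one at a time costs only polylogarithmically many copies. The polynomial cost of the fully adaptive problem therefore requires feedback, as it does classically. The proof shows where feedback enters. Each new query is added to the context of every block, and Definition~\ref{def:deficit} describes the true state of a block only if its context does not depend on its own outcomes.

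Three limitations remain. First, the exponent $8$ is larger than the exponent $2$ known for a list given in advance, and we do not know whether the online problem is strictly harder. Second, the result concerns copies only. The mechanism comes from a minimax argument, and we give no efficient implementation. Third, in the last part of Theorem~\ref{thm:adaptive} the analyst must reveal its menu. Classically this is unnecessary, because a union bound applies to a menu that the mechanism never sees. We do not know whether a forgetful analyst with a hidden menu can force a quantum mechanism to use polynomially many copies.

\appendix

\section{Missing parts from Section~\ref{sec:damage}}\label{apd:damage}

\subsection{A classical surrogate}

We use the following formula of \citet{Frenkel23}, in the form given by \citet{HT24}.

\begin{fact}\label{fact:frenkel}
If $\alpha,\beta$ are density matrices and the support of $\alpha$ is contained in that of $\beta$, then
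\[
D(\alpha\Vert\beta)=\int_{1}^{\infty}\left(\frac{\tr(\alpha-\lambda\beta)_{+}}{\lambda}+\frac{\tr(\beta-\lambda\alpha)_{+}}{\lambda^{2}}\right)d\lambda.
\]
\end{fact}

We discard points of probability zero, so every value of $S$ is supported on the support of $\bar{S}$. Two observations follow from the integral defining $\cD$. First, the form
\begin{equation}\label{eq:form}
\ip{V}{K_{S}W}=\tr\big(S[V]\,\cD(S[W])\big)
\end{equation}
is symmetric and positive semidefinite, because this is true of $(x,y)\mapsto\tr(xTyT)$ for every $T\succeq0$. Second, $\cD$ preserves the semidefinite order, and $\cD(\bar{S})$ is the projector onto the support of $\bar{S}$. In particular $K_{S}1=1$.

\begin{lemma}\label{lem:surrogate}
For every random state $S$ and random variable $V\in[0,1]$, there is a random variable $P\in[0,1]$, on a separate and possibly infinite probability space, such that
\[
\E(P-\theta)_{+}=\tr(S[V]-\theta\bar{S})_{+}\qquad\text{for all }\theta\in\mathbb{R}.
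\]
It satisfies $\E P=\E V$ and $\E P^{2}=\ip{V}{K_{S}V}$. If $V\in\{0,1\}$, then also $I(V;S)=h(\E V)-\E h(P)$.
\end{lemma}

\begin{proof}
Let $p\coloneqq\E V$ and $G(\theta)\coloneqq\tr(S[V]-\theta\bar{S})_{+}$. As a maximum of affine functions, $G$ is convex. Since $0\preceq S[V]\preceq\bar{S}$, it equals $p-\theta$ for $\theta\le0$ and vanishes for $\theta\ge1$. So one plus its right derivative is the distribution function of some $P\in[0,1]$. Integrating gives $G(\theta)=\E(P-\theta)_{+}$, and $\theta=0$ gives $\E P=p$. By scaling and the identity $x_{+}=x+(-x)_{+}$,
\begin{equation}\label{eq:pencil}
\tr(u\bar{S}+vS[V])_{+}=\E(u+vP)_{+}\qquad\text{for all }u,v\in\mathbb{R}.
\end{equation}

Suppose $\alpha=u\bar{S}+vS[V]$ is a density matrix, and let $Z\coloneqq u+vP$. Then $\E Z=1$, and $Z\ge0$ almost surely because $\E(-Z)_{+}=\tr(-\alpha)_{+}=0$. We have
\begin{equation}\label{eq:classical}
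D(\alpha\Vert\bar{S})\why{a}{=}\E\int_{1}^{\infty}\left(\frac{(Z-\lambda)_{+}}{\lambda}+\frac{(1-\lambda Z)_{+}}{\lambda^{2}}\right)d\lambda\why{b}{=}\E[Z\ln Z-Z+1]=\E[Z\ln Z],
\end{equation}
where (a) uses Fact~\ref{fact:frenkel} and~\eqref{eq:pencil}, and (b) evaluates the integral separately for $Z\ge1$ and $Z<1$.

Take $\alpha=\bar{S}+vx$ with $x\coloneqq S[V-p]$ and $|v|<1$, so that $Z=1+v(P-p)$. Since $\tr x=0$, the derivative in $v$ of the left side of~\eqref{eq:classical} is $\tr(x(\ln\alpha-\ln\bar{S}))$. Its second derivative at $v=0$ is therefore $\tr(x\,\cD(x))=\ip{V}{K_{S}V}-p^{2}$. The second derivative of the right side at $v=0$ is $\E P^{2}-p^{2}$. This proves the formula for $\E P^{2}$.

Finally, let $V$ be binary. The cases $p\in\{0,1\}$ are trivial. Otherwise, two applications of~\eqref{eq:classical} give
\begin{align*}
I(V;S)&=p\,D\left(\frac{S[V]}{p}\,\Big\Vert\,\bar{S}\right)+(1-p)\,D\left(\frac{\bar{S}-S[V]}{1-p}\,\Big\Vert\,\bar{S}\right)\\
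&=\E\left[P\ln\frac{P}{p}+(1-P)\ln\frac{1-P}{1-p}\right]=h(p)-\E h(P).\qedhere
\end{align*}
\end{proof}

\subsection{Missing proofs}

For $[0,1]$-valued random variables with equal means, write $P'\le_{\mathrm{cx}}P$ if $\E(P'-\theta)_{+}\le\E(P-\theta)_{+}$ for all $\theta$. In that case $\E\phi(P')\le\E\phi(P)$ for every continuous convex $\phi$ on $[0,1]$. Indeed, such a $\phi$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(\cdot-\theta)_{+}$.

Given $V\in[0,1]$, let $P$ and $P'$ be the variables of Lemma~\ref{lem:surrogate} for $S$ and for $\cN S$. Then
\begin{equation}\label{eq:order}
P'\le_{\mathrm{cx}}P\le_{\mathrm{cx}}V.
\end{equation}
The first relation holds because the adjoint of $\cN$ preserves the condition $0\preceq M\preceq\Id$, so that $\tr(\cN(x))_{+}\le\tr(x)_{+}$. The second holds because $\tr(M(S[V]-\theta\bar{S}))=\E[(V-\theta)\tr(MS)]\le\E(V-\theta)_{+}$ for every such $M$.

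\begin{proof}[Proof of Lemma~\ref{lem:props}]
Applying~\eqref{eq:order} to $\phi(\theta)=\theta^{2}$ gives
\[
\ip{V}{K_{\cN S}V}\le\ip{V}{K_{S}V}\le\ip{V}{V}
\]
for $V\in[0,1]$. The self-adjoint operators $K_{S}-K_{\cN S}$ and $\Id-K_{S}$ annihilate constants, so shifting and scaling extend these inequalities to every $V$. Together with the observations around~\eqref{eq:form}, this proves Part 3 and the first sentence of Part 1. The rest of Part 1 follows from $K_{S}1=1$ and $(\Id-K_{S})^{2}\preceq\Id-K_{S}$.

For Part 2, apply $\cD$ to $0\preceq S[W]\preceq\bar{S}$. The integral defining $\cD$ preserves block-diagonal structure.

For Part 4, let $\cN$ be the channel that performs the measurement and keeps only its outcome $O$. Then $\cN S$ is diagonal, and~\eqref{eq:form} gives $\ip{W}{K_{\cN S}W}=\E\big[\E[W\mid O]^{2}\big]$. By Part 3,
\[
\err_{S}(W)\le\err_{\cN S}(W)=\E\big(W-\E[W\mid O]\big)^{2}\le\E(W-\widehat{W})^{2}.\qedhere
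\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pinsker}]
Take $V=Y$ in~\eqref{eq:order}. The function $\phi(\theta)=-h(\theta)-2\theta^{2}$ is convex, since $\phi''(\theta)=\frac{1}{\theta(1-\theta)}-4\ge0$. Hence
\[
I(Y;S)-I(Y;\cN S)\why{a}{=}\E h(P')-\E h(P)\why{b}{\ge}2\big(\E P^{2}-\E P'^{2}\big)\why{a}{=}2\big(\err_{\cN S}(Y)-\err_{S}(Y)\big),
\]
where (a) is Lemma~\ref{lem:surrogate} and (b) is $\E\phi(P')\le\E\phi(P)$.
\end{proof}

\section{Missing parts from Section~\ref{sec:deficit}}\label{apd:deficit}

\subsection{Composition}

\begin{proof}[Proof of Lemma~\ref{lem:composition}]
Let $B^{\circ}$ and $B$ be registers holding $\tau_{\omega}$ and $\cN_{C}(\tau_{\omega})$. By the chain rule, $\Phi=I(\omega;B^{\circ}\mid C)-I(\omega;B\mid C)$.

\textbf{Part 1.} The state of $B$ is a function of $(\omega,C)$, so $I(Z;B\mid\omega C)=0$ and
\[
I(\omega;B\mid C)=I(\omega Z;B\mid C)=I(Z;B\mid C)+I(\omega;B\mid CZ).
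\]
The same identity holds for $B^{\circ}$. Subtracting the two shows that $\Phi$ falls by
\[
I(Z;B^{\circ}\mid C)-I(Z;B\mid C)=I(Z;S^{\circ})-I(Z;S),
\]
which is nonnegative by data processing.

\textbf{Part 2.} Controlled on $C$, apply the isometry $\sqrt{\Id-H_{C}}\otimes|0\rangle+\sqrt{H_{C}}\otimes|1\rangle$ from $B$ to $B'E$, where $E$ is a qubit. This preserves the mutual information with $\omega$, and discarding $E$ gives the new used state. Writing $\mathsf{H}$ for von Neumann entropy, $\Phi$ rises by
\[
I(\omega;E\mid CB')=\mathsf{H}(E\mid CB')-\mathsf{H}(E\mid\omega CB')\why{a}{\le}2\mathsf{H}(E)\why{b}{\le}2h(p).
\]
Step (a) holds because every conditional entropy of $E$ lies in $[-\mathsf{H}(E),\mathsf{H}(E)]$. Step (b) holds because the state of $E$ has diagonal $(1-p,p)$.
\end{proof}

\subsection{Online detection}

The next three claims concern a round $t$ such that a fit block exists in each of rounds $1,\ldots,t$. They take place on the finite probability space of $(\omega,Y_{1},\ldots,Y_{t})$. The first says that the used states describe the physical blocks.

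\begin{claim}\label{clm:physical}
Conditioned on $\omega$ and $C_{i,t}$, block $i$ is in the state $\cN_{C_{i,t}}(\tau_{\omega})$ before the measurement of round $t$.
\end{claim}

\begin{proof}
Fix $\omega$, and with it all the hints. For a fixed string of outcomes $Y_{<t}$, the unnormalized joint state is a tensor product over the blocks. The schedule is deterministic, so the factor of block $i'$ depends only on the outcomes of blocks $i'$ and higher. Take $i'=1,\ldots,i-1$ in this order, sum over the outcomes of block $i'$, and trace it out. Each step contributes a factor $1$. Summing over the outcomes of block $i$ then gives $\cN_{C_{i,t}}(\tau_{\omega})$. The traces of the remaining factors multiply to the probability of the context given $\omega$.
\end{proof}

Let $j\coloneqq j(t)$ and $F_{t}\coloneqq\Pr[Y_{t}=1\mid\omega,Y_{<t}]$.

\begin{claim}\label{clm:label}
$\E Y_{t}=\E W_{t}\le q$ and $\norm{W_{t}-F_{t}}_{2}^{2}\le e_{j,t}\le q/64$.
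\end{claim}

\begin{proof}
Let $T$ be the tensor product of $\proj{C_{j,t}}$ with the state of block $j$ conditioned on $(\omega,Y_{<t})$. By Claim~\ref{clm:physical}, $\E[T\mid\omega,C_{j,t}]=S_{j,t}$. Since $W_{t}$ is a function of $\omega$, we get $\bar{T}=\bar{S}_{j,t}$ and $T[W_{t}]=S_{j,t}[W_{t}]$. Therefore $H_{T}(W_{t})=H_{S_{j,t}}(W_{t})$, and $\err_{T}(W_{t})=e_{j,t}$ by~\eqref{eq:form}. By the choice of measurement,
\[
F_{t}=\tr\big(T\,H_{T}(W_{t})\big)=K_{T}W_{t}.
\]
Part 1 of Lemma~\ref{lem:props} gives $\E Y_{t}=\E W_{t}$ and $\norm{W_{t}-F_{t}}_{2}^{2}\le e_{j,t}$. Finally, $\E W_{t}\le\Pr[W_{t}>0]\le q$, and $e_{j,t}\le Laq=q/64$ because block $j$ is fit.
\end{proof}

Every context in round $t$ contains $X_{t}$. So the second assumption of Theorem~\ref{thm:detection} and Part 4 of Lemma~\ref{lem:props} give
\begin{equation}\label{eq:fresh}
\err_{S^{\circ}_{i,t}}(W_{t})\le aq/2\qquad\text{for every block }i.
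\end{equation}
This bound needs only that rounds $1,\ldots,t-1$ have been carried out.

\begin{claim}\label{clm:repair}
If block $i$ is in a lower level than block $j$, then $\gamma\coloneqq I(Y_{t};S^{\circ}_{i,t})-I(Y_{t};S_{i,t})\ge2a^{2}q$.
\end{claim}

\begin{proof}
Block $i$ is unfit, block $j$ is fit, and their thresholds differ by at least $aq$. So $e_{i,t}\ge e_{j,t}+aq$. The random state $S^{\circ}_{i,t}$ is a function of $(\omega,Y_{<t})$, so $S^{\circ}_{i,t}[F_{t}]=S^{\circ}_{i,t}[Y_{t}]$. Therefore
\[
\sqrt{\gamma/2}\why{a}{\ge}\sqrt{e_{i,t}-\err_{S^{\circ}_{i,t}}(W_{t})}-\norm{W_{t}-F_{t}}_{2}\why{b}{\ge}\sqrt{e_{j,t}+aq/2}-\sqrt{e_{j,t}}\why{c}{\ge}\frac{aq/2}{2\sqrt{q/16}}=a\sqrt{q}.
\]
Here (a) is Lemma~\ref{lem:imitation}, (b) uses~\eqref{eq:fresh} and Claim~\ref{clm:label}, and (c) uses $e_{j,t}+aq/2\le q/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detection}]
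We show by induction on $t$ that a fit block exists in each of rounds $1,\ldots,t$, and that none of these rounds uses level $L$. Suppose this holds for $t-1$. The blocks of level $L$ have not been measured, so their used and fresh states coincide. By~\eqref{eq:fresh} they are fit in round $t$, and so $j(t)$ is defined.

All deficits start at zero. By Lemma~\ref{lem:composition}, in each round $t'\le t$ they change as follows.
\begin{itemize}
\item Adding $X_{t'}$ to the contexts raises no deficit.
\item The deficit of block $j(t')$ rises by at most $2h(\E Y_{t'})\le2q\ln(e/q)\le4Lq$. This uses Claims~\ref{clm:physical} and~\ref{clm:label}, the bound $h(p)\le p\ln(e/p)$, whose right side increases on $[0,1]$, and the assumptions $q\ge4^{-L}$ and $L\ge2$.
\item Adding $Y_{t'}$ to the contexts of the blocks below $j(t')$ raises no deficit. For each block in a lower level, it lowers the deficit by at least $2a^{2}q$, by Claim~\ref{clm:repair}.
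\end{itemize}
Let $U_{\ell}$ be the number of rounds up to $t$ that use level $\ell$, and let $U_{>\ell}\coloneqq\sum_{\ell'>\ell}U_{\ell'}$. The total deficit of the $m$ blocks of level $\ell$ is nonnegative, so
\[
0\le4Lq\,U_{\ell}-2a^{2}q\,m\,U_{>\ell}=4Lq\,(U_{\ell}-U_{>\ell}).
\]
Thus $U_{>\ell}\le\frac{1}{2}U_{>\ell-1}$ for every $\ell\ge1$, and $U_{L}\le k\,2^{-(L-1)}<1$. This completes the induction.

It remains to bound the error in a round $t$. Since $\E F_{t}=\E W_{t}$,
\begin{align*}
\Pr[Y_{t}=1,\,W_{t}=0]&=\E F_{t}-\E\big[F_{t}\mathbf{1}_{W_{t}>0}\big]=\E\big[(W_{t}-F_{t})\mathbf{1}_{W_{t}>0}\big],\\
\Pr[Y_{t}=0,\,W_{t}=1]&=\E\big[(W_{t}-F_{t})\mathbf{1}_{W_{t}=1}\big].
\end{align*}
By the Cauchy--Schwarz inequality and Claim~\ref{clm:label}, each is at most $\sqrt{q/64}\cdot\sqrt{q}=q/8$.
\end{proof}

\section{Missing parts from Section~\ref{sec:guarantees}}\label{apd:guarantees}

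\subsection{Deciding signs under a prior}

An \emph{instance} is a tuple $(\rho,A_{1},\ldots,A_{k})$ with $\norm{A_{t}}\le1$. Signs $g_{1},\ldots,g_{k}\in\{\pm1\}$ \emph{fail} on the instance if $-g_{t}A_{t}(\rho)>1/2$ for some $t$.

\begin{lemma}\label{lem:prior}
For every finitely supported distribution over instances, there is a mechanism that uses $2^{25}L^{8}$ copies and fails with probability at most $1/16$.
\end{lemma}

\begin{proof}
Write $\mu_{t}\coloneqq A_{t}(\rho)$, $\Delta\coloneqq1/(2L)$ and $s\coloneqq2^{12}L^{3}$, so that $s\Delta^{2}=1024L$. The mechanism consists of stages $u=0,\ldots,L-1$, each with its own copies. In round $t$ it starts from the guess $g_{t}^{0}\coloneqq1$. Stage $u$ receives $(A_{t},g_{t}^{u})$ and produces $g_{t}^{u+1}$, and the response is $g_{t}^{L}$. No stage ever receives anything from a later stage. We construct the stages in order, so that
\begin{equation}\label{eq:boost}
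\Pr[-g_{t}^{u}\mu_{t}>u\Delta]\le4^{-u}\qquad\text{for every }t.
\end{equation}
This is trivial for $u=0$. Assume it for some $u<L$, and put $q\coloneqq4^{-u}$.

Let $\omega$ consist of the instance and the guesses $g_{1}^{u},\ldots,g_{k}^{u}$. Its distribution has finite support and is determined by the prior and the earlier stages. Conditioned on $\omega$, the copies of stage $u$ start as independent copies of $\rho$. We apply Theorem~\ref{thm:detection} with
\[
\tau_{\omega}\coloneqq\rho^{\otimes s},\qquad X_{t}\coloneqq(A_{t},g_{t}^{u}),\qquad W_{t}\coloneqq\varphi(-g_{t}^{u}\mu_{t}),
\]
where $\varphi$ equals $0$ on $(-\infty,(u+\frac{1}{2})\Delta]$, equals $1$ on $[(u+1)\Delta,\infty)$, and is linear in between. The first assumption of that theorem follows from~\eqref{eq:boost}.

For the second, measure $A_{t}$ on each of $s$ fresh copies, let $\widehat{\mu}$ be the average outcome, and put $\widehat{W}\coloneqq\varphi(-g_{t}^{u}\widehat{\mu})$. Condition on $\omega$. Since $\varphi$ is $(2/\Delta)$-Lipschitz, the conditional mean squared error is always at most $4/(s\Delta^{2})$. If $-g_{t}^{u}\mu_{t}\le u\Delta$, then $W_{t}=0$, and by Hoeffding's inequality $\widehat{W}=0$ except with probability $e^{-s\Delta^{2}/8}$. Using~\eqref{eq:boost} again,
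\[
\E(\widehat{W}-W_{t})^{2}\le\frac{4q}{s\Delta^{2}}+e^{-s\Delta^{2}/8}=\frac{q}{256L}+e^{-128L}\le\frac{q}{128L}=\frac{aq}{2}.
\]

Stage $u$ runs the procedure of Theorem~\ref{thm:detection}, and flips the guess exactly when $Y_{t}=1$. Suppose $-g_{t}^{u+1}\mu_{t}>(u+1)\Delta$. If $Y_{t}=0$, then $W_{t}=1$. If $Y_{t}=1$, then $-g_{t}^{u}\mu_{t}<0$ and so $W_{t}=0$. These two events have total probability at most $q/4$, which proves~\eqref{eq:boost} for $u+1$.

At $u=L$, a union bound gives failure probability at most $k4^{-L}\le1/16$. The number of copies is $L\cdot Lm\cdot s=2^{25}L^{8}$.
\end{proof}

\subsection{Removing the prior}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Fix a finite set $\cA$ of queries of norm at most $1$ such that every query of norm at most $1$ is within distance $1/8$ of it. Let $n\coloneqq2^{25}L^{8}$, and consider first instances with queries in $\cA$.

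A mechanism on $n$ copies defines matrices $M(g_{\le t}\mid A_{\le t})\succeq0$ on $(\mathbb{C}^{d})^{\otimes n}$, whose expectations are the probabilities of its first $t$ responses given the first $t$ queries. The matrix for $t=0$ is $\Id$, and
\begin{equation}\label{eq:causal}
\sum_{g_{t}}M(g_{\le t}\mid A_{\le t})=M(g_{<t}\mid A_{<t}).
\end{equation}
Conversely, every such family comes from a mechanism. In round $t$ it uses the Kraus operators
\[
M(g_{\le t}\mid A_{\le t})^{1/2}\,M(g_{<t}\mid A_{<t})^{-1/2},
\]
with inverses taken on supports. By~\eqref{eq:causal} these form a measurement on the support of $M(g_{<t}\mid A_{<t})$, which contains the current state, and their product telescopes to $M(g_{\le t}\mid A_{\le t})^{1/2}$.

These families form a compact convex set in a finite-dimensional space, and the failure probability on each instance is linear on it. By Lemma~\ref{lem:prior} and the minimax theorem, for every finite set of instances some mechanism fails with probability at most $1/16$ on each of them. By compactness, a single mechanism does so on all instances with queries in $\cA$.

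For general queries, round each one to $\cA$ before passing it on. A mean of absolute value at least $3/4$ keeps its sign and has absolute value at least $5/8$ after rounding. So the responses are as required unless they fail on the rounded instance. Finally, run $O(\log(1/\delta))$ independent repetitions on separate copies, and respond with the majority sign. For a fixed instance, Hoeffding's inequality shows that with probability at least $1-\delta$ a strict majority of the repetitions do not fail in any round.
\end{proof}

\subsection{Generalization guarantees, oblivious case}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
By conditioning on the analyst's coins, we may assume that the queries are fixed.

We first describe how to compare the mean $\mu$ of an admissible query $A$ with a threshold $\theta$, at resolution $\eta\le\sigma$. Take a group of $\lceil8\sigma^{2}/\eta^{2}\rceil$ copies, and let $\bar{A}$ be the average of $A$ over the group. Let $A'$ equal $1$ on the eigenspaces where $\bar{A}>\theta$, and $-1$ on the others. By Chebyshev's inequality, the mean of $A'$ is at least $3/4$ if $\mu\ge\theta+\eta$, and at most $-3/4$ if $\mu\le\theta-\eta$. Apply Theorem~\ref{thm:signs}, treating each group as a single copy. When its guarantee holds,
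\begin{equation}\label{eq:compare}
\text{the response }{+1}\text{ implies }\mu>\theta-\eta,\qquad\text{and the response }{-1}\text{ implies }\mu<\theta+\eta.
\end{equation}

Within each round, the query passes through phases $0,1,\ldots,J$. Each phase runs its own mechanism from Theorem~\ref{thm:signs}, on its own copies, throughout the $k$ rounds.

Phase $0$ uses resolution $\sigma$ and all the thresholds $i\sigma$ with $i$ an integer and $|i|\le\lceil R/\sigma\rceil+1$. By~\eqref{eq:compare}, the lowest threshold receives $+1$ and the highest receives $-1$. So some threshold $c$ receives $+1$ while $c+\sigma$ receives $-1$, and then $|\mu-c|\le2\sigma$. If there is no such threshold we set $c=0$. With failure probability $\delta/2$, this phase uses $O(\log^{8}(2kR/\sigma)\log(1/\delta))$ copies.

Let $w_{i}\coloneqq2\sigma(3/4)^{i-1}$, and let $J$ be the last index with $w_{J}>\epsilon$. Phase $i\ge1$ receives an estimate $c$ with $|\mu-c|\le w_{i}$. It compares $\mu$ with $c$ at resolution $w_{i}/2$, and moves $c$ by $w_{i}/4$ in the direction of the response. By~\eqref{eq:compare}, the new estimate is within $3w_{i}/4=w_{i+1}$ of $\mu$. The mechanism outputs the estimate from phase $J$, which is within $\epsilon$ of $\mu$.

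The queries of phase $i$ depend only on the analyst's queries and on earlier phases. Conditioned on those they form a fixed sequence, independent of the copies and coins of phase $i$, so Theorem~\ref{thm:signs} applies. Give phase $i\ge1$ failure probability $\delta\,2^{-(J-i+2)}$. The total failure probability is then at most $\delta$. Since $w_{i}\ge\epsilon(4/3)^{J-i}$, the number of copies in these phases is
\[
O\left(\frac{\sigma^{2}}{\epsilon^{2}}\log^{8}(2k)\sum_{i=1}^{J}\left(\frac{9}{16}\right)^{J-i}\left(J-i+2+\log\frac{1}{\delta}\right)\right)=O\left(\frac{\sigma^{2}}{\epsilon^{2}}\log^{8}(2k)\log\frac{1}{\delta}\right).\qedhere
\]
\end{proof}

\subsection{Generalization guarantees, adaptive case}

The first two parts follow the classical arguments of \citet{DFHPRR15b} and \citet{RZ16}.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We use the mechanism of Theorem~\ref{thm:oblivious} with a failure probability $\delta'$ chosen below. It has finitely many possible responses. For a fixed $\rho$, its behavior is described by classical conditional probabilities $\kappa(r_{t}\mid r_{<t},A_{\le t})$, which are the same for every analyst. Let $\mathcal{E}$ be the event that some response has error greater than $\epsilon$.

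\textbf{Part 1.} Fix the analyst's coins and one query sequence that can arise. The probability that this sequence is issued and $\mathcal{E}$ occurs is the sum of $\prod_{t}\kappa(r_{t}\mid r_{<t},A_{\le t})$ over the inaccurate response sequences that lead the analyst to issue it. This is at most the sum over all inaccurate response sequences, which is at most $\delta'$. Hence $\Pr[\mathcal{E}]\le2^{b}\delta'$, and we take $\delta'=2^{-b}\delta$.

\textbf{Part 2.} Let $\mathsf{P}$ be the joint law of the queries and responses. Let $\mathsf{Q}$ be their law for the oblivious analyst that draws its whole query sequence from the marginal of $\mathsf{P}$. Then $\mathsf{Q}(\mathcal{E})\le\delta'$. The factors $\kappa$ cancel in the likelihood ratio, so
\[
D(\mathsf{P}\Vert\mathsf{Q})=\sum_{t}\E_{\mathsf{P}}\ln\frac{\mathsf{P}(A_{t}\mid A_{<t},r_{<t})}{\mathsf{P}(A_{t}\mid A_{<t})}=\sum_{t}I(A_{t};r_{<t}\mid A_{<t})\le b.
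\]
By data processing, $D(\mathsf{P}\Vert\mathsf{Q})\ge\mathsf{P}(\mathcal{E})\ln(1/\delta')-\ln2$. Taking $\delta'=e^{-(b+1)/\delta}$ gives $\mathsf{P}(\mathcal{E})\le\delta$.

\textbf{Part 3.} Take $\delta'=\delta$. In each round, pass every query in the menu to the mechanism, and report the response to the selected one. The mechanism receives an oblivious sequence of at most $2^{b}k$ queries, so with probability at least $1-\delta$ all its responses are accurate.
\end{proof}

\end{document}
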